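# The staggered auto-correlation of the slowly cooled Sherrington–Kirkpatrick model near the critical temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baldassarri, Cugliandolo, Kurchan and Parisi predicted that the staggered auto-correlation of the Sherrington–Kirkpatrick model, at long times taken after $N\to\infty$, is given by the equilibrium replica formula. Their derivation assumes an aging solution that was obtained slightly below the critical temperature. We prove the prediction to leading order in $\tau=\beta-1$, with no aging hypothesis, for zero-field Glauber dynamics cooled at any sufficiently small rate independent of $N$. The part of the staggered distribution that carries the order parameter has mass about $\tau$, and our error is $O(\tau^{21/20})$ in total variation. This holds at equal times and, after averaging out fast fluctuations, at any two large times. The free energy reached is within $O(\tau^6)$ of the Parisi value. For a sudden quench the leading-order result is conditional: it suffices that the free energy come within $o(\tau^5)$ of that value.

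## 1. Introduction

The statics of the Sherrington–Kirkpatrick (SK) model is well understood. The free energy is given by the Parisi formula [1]. Its minimizer is unique [2] and is supported on an interval for $\beta>1$ [3,4].

Much less is known about the relaxation of an infinite system, which corresponds to the order of limits
$$\lim_{t\to\infty}\ \lim_{N\to\infty}. \tag{1.1}$$
Cugliandolo and Kurchan [5] proposed an asymptotic solution near $\beta=1$. It rests on several hypotheses, including loss of memory, a relation among the correlations at three times, and a modified fluctuation–dissipation relation. From it, Baldassarri, Cugliandolo, Kurchan and Parisi [6] computed how the correlation of two configurations is distributed over the eigenvectors of the coupling matrix. They recovered the static answer [7,8], both at equal times and at any prescribed overlap.

To our knowledge no such statement has been proved for this dynamics below the critical temperature. Rigorous mean-field limits describe bounded time intervals [9]. Spectral gap and sampling theorems cover $\beta<1$ [10], and the regime (1.1) has been analysed for spherical models [11]. Message passing attains the Parisi value [12], but it takes the Parisi solution as an input. Simulations have questioned the hypotheses of [5] for a quench [13].

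We work near $\beta=1$, where the solution used in [6] was derived, and show the following for Ising spins.

*i.* Slow cooling, in a time independent of $N$, reaches the Parisi free energy up to $O((\beta-1)^6)$.

*ii.* For any cooling rate, including a quench, a free energy deficit $o((\beta-1)^5)$ forces the equal-time and two-time formulas of [6] at leading order.

*iii.* Hence after slow cooling these formulas hold at leading order unconditionally.

The idea that convergence of the free energy should tie dynamics to statics is due to Franz, Mézard, Parisi and Peliti [14]. We also borrow several tools:

- the control of fluctuation–dissipation violations by entropy production [15];
- Stein's method for local fields [16];
- the Bray–Moore count of Thouless–Anderson–Palmer (TAP) solutions [17];
- replicated bands [18];
- Gaussian conditioning [19];
- the martingale duality of [2,12].

Section 2 states the results. Section 3 describes the states visited at long times. Section 4 treats the free energy and Section 5 the staggered auto-correlation. Section 6 discusses what remains open. The technical propositions are proved in the Appendices.

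## 2. Staggered distribution functions

Let $J$ be a GOE matrix with $\mathbb EJ_{ij}^2=(1+\delta_{ij})/N$, and let $\rho$ be the semicircle law on $[-2,2]$. Write $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$, with norm $\|\cdot\|$, and let $|\cdot|$ be the Euclidean norm. The Gibbs weight of $\sigma\in\{\pm1\}^N$ is $\exp(\frac{\beta N}2\langle\sigma,J\sigma\rangle)$.

The initial configuration is uniform and independent of $J$. Each spin is redrawn at rate one, with mean $\theta_i=\tanh(\beta_t\sum_{j\ne i}J_{ij}\sigma_j)$, where
$$\beta_t=\beta\min(1,t/T). \tag{2.1}$$
The cooling time $T$ does not depend on $N$. By $T=0$ we mean the quench $\beta_t\equiv\beta$.

Put $e(t)=\frac12\mathbb E\langle\sigma(t),J\sigma(t)\rangle$ and $F(t)=\beta_te(t)+N^{-1}H(\sigma(t)\mid J)$, where $H$ is entropy. Let $p_i$ be the conditional mean of $\sigma_i(t)$ given $J$ and the other spins. Identifying a law on $\pm1$ with its mean, we have
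$$F'=\dot\beta_t\,e+\mathcal I,\qquad \mathcal I=\frac1N\sum_i\mathbb E\big[\mathrm{KL}(p_i|\theta_i)+\mathrm{KL}(\theta_i|p_i)\big]\ge\mathbb E\|p-\theta\|^2 . \tag{2.2}$$
Since $F$ and $e$ are bounded, $\int_0^\infty\mathcal I$ is bounded uniformly in $N$ and $T$.

We let $N\to\infty$ along any sequence on which $F(t)$ and $e(t)$ converge for all $t$. By monotonicity and equicontinuity, every sequence has such a subsequence. With $\mathcal P(\beta)$ the Parisi value, the deficit is
$$\epsilon_T=\mathcal P(\beta)-\lim_{t\to\infty}\lim_{N\to\infty}F(t)\ge0 .$$

### 2.1 Dynamical and static distributions

The staggered auto-correlation is the signed measure $\nu_{t,t'}$ defined by
$$\int f\,d\nu_{t,t'}=\mathbb E\langle\sigma(t),f(J)\sigma(t')\rangle .$$
It is the measure $g(\lambda;t,t')\rho(d\lambda)$ of [6]. The quantity under the expectation is self-averaging (Appendix A). To remove fast fluctuations, set
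$$m^K(t)=\frac1K\sum_{0\le k<K}\sigma(t+k),\qquad \nu^K_{t,t'}=\frac1{K^2}\sum_{0\le k,l<K}\nu_{t+k,t'+l}.$$

Fix any sequences $t_n,t_n'\to\infty$, and take weak limits along subsequences.

- An *equal-time limit* $\nu$ is a limit of $\nu_{t_n,t_n}$ as $N\to\infty$ and then $n\to\infty$.
- A *slow limit* $\bar\nu$ is a limit of $\nu^K_{t_n,t_n'}$ as $N$, then $n$, then $K$ tend to infinity. The subsequences of $N$ and $n$ are the same for all $K$. The total mass $\mathcal C$ of $\bar\nu$ is the slow part of the auto-correlation.

Let $\alpha$ be the distribution function of the Parisi measure, that is, Parisi's $x(q)$. Put $\chi_{\rm eq}(s)=\beta\int_s^1\alpha$. For $\chi,\chi'\in[0,1)$ the function
$$\kappa_{\chi,\chi'}(\lambda)=\frac{1-\chi\chi'}{(1-\lambda\chi+\chi^2)(1-\lambda\chi'+\chi'^2)}$$
is a probability density with respect to $\rho$. Write $\kappa_\chi=\kappa_{\chi,\chi}$ and define
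$$g_{\rm eq}(\lambda,\mathcal C)=\int_0^{\mathcal C}\kappa_{\chi_{\rm eq}(|s|)}(\lambda)\,ds . \tag{2.3}$$
This is the replica expression of [6,8]. Indeed $\kappa_\chi=\partial_\chi[\chi/(1-\lambda\chi+\chi^2)]$, so an integration by parts gives
$$g_{\rm eq}(\lambda,1)=\frac1{\beta(2-\lambda)}\Big[1+\int_0^1\frac{dx}{x^2}\,\frac{(1-\chi)^2}{1-\lambda\chi+\chi^2}\Big],\qquad \chi=\chi_{\rm eq}(\alpha^{-1}(x)).$$

### 2.2 Results

In both theorems $\beta=1+\tau$ with $0<\tau\le\tau_0$. The constants $\tau_0>0$ and $C$ are absolute.

**Theorem 1 (slow cooling).** There is $T_0(\beta)<\infty$ such that for every $T\ge T_0(\beta)$:

(a) $\epsilon_T\le C\tau^6$.

(b) Every equal-time limit $\nu$ and every slow limit $\bar\nu$ satisfy
$$\|\nu-g_{\rm eq}(\cdot,1)\rho\|_{TV}\le C\tau^{21/20},\qquad \|\bar\nu-g_{\rm eq}(\cdot,\mathcal C)\rho\|_{TV}\le C\tau^{21/20}.$$

**Theorem 2 (any cooling rate).** Let $T\ge0$ and $\tau\le\eta\le1$. If $\epsilon_T\le\eta\tau^5$, then both distances in Theorem 1(b) are at most $C\eta^{1/20}\tau$.

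Theorem 1(b) follows from Theorem 1(a) and Theorem 2.

The error is small compared with the mass $\mathcal C=c\tau$ of the slow part, for fixed $0<c\le1$. That mass lies within distance of order $\tau^4$ of the spectral edge, where
$$\tau^5g_{\rm eq}(2-E\tau^4,c\tau)\longrightarrow\int_0^c\frac{2s^2\,ds}{(E+s^4)^2}.$$
The continuum of widths $s^4$ reflects continuous replica symmetry breaking.

## 3. The states visited at long times

Consider a sequence of schedules (2.1) and times $t_n\to\infty$. Call it *quiet at $b$* if, for every $L$,
$$\sup_{|s|\le L}|\beta_{t_n+s}-b|\to0,\qquad \lim_N\int_{t_n-L}^{t_n+L}\mathcal I\to0 .$$
Below, $\lim$ means $\lim_n\lim_N$ along arbitrary ultrafilters, and $e,F$ denote the limits at time $t_n$. Let $S(m)$ be the entropy of a spin with mean $m$, and let $\gamma_v=N(0,v)$. The next two propositions hold at every temperature.

**Proposition 3.** A quiet sequence determines a square-integrable variable $X$ with law $\pi$, and a positive measure $\nu_m$ on $[-2,2]$ of mass $q=\mathbb E\tanh^2X<1$. With $\chi=b(1-q)$:

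(i) We have $\chi\le1$, and $\lim\nu_{t_n,t_n}=\nu_m+\dfrac{1-q}{1-\lambda\chi+\chi^2}\,\rho$.

(ii) As $K\to\infty$, $\lim\nu^K_{t_n,t_n}$ tends to $\nu_m$, and the limiting empirical law of $m^K(t_n)$ tends to that of $\tanh X$. Moreover $b\int\lambda\,d\nu_m=\mathbb E[X\tanh X]+b\chi q$.

(iii) The limiting empirical law of $\sigma_i(J\sigma)_i$ is that of $A+\chi+\sqrt{1-q}\,Z$. Here $Z$ is standard normal and independent of $A$, and $\mathbb E\tanh(bA)=q$.

In particular $e=\frac12\int\lambda\,d\nu_m+\frac b2(1-q)^2$. For $q>0$ define $\Delta$ by $\int\lambda\,d\nu_m=q(2\chi+\Delta)$, and put
$$F_{\rm TAP}=\frac b2\int\lambda\,d\nu_m+\mathbb ES(\tanh X)+\frac{b^2}4(1-q)^2,\qquad \Sigma=\frac{\Delta^2}4-\mathrm{KL}(\pi|\gamma_{b^2q}).$$

**Proposition 4.** If $b,q>0$, then $\Sigma\ge0$ and $F\le F_{\rm TAP}+\Sigma$.

The proofs are in Appendices B and C. Near the transition these statements become very restrictive.

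**Lemma 5.** (a) For each $q_0>0$ there is $\delta>0$ such that $b\le1+\delta$ and $F\ge\log2+b^2/4-\delta$ imply $q\le q_0$.

(b) If $b<1$, then $q=0$ or $b^2q\ge(1-b)^2$.

(c) If $b=1+\tau>1$ and $q$ is below a small absolute constant, then
$$q=\tau+O(\tau^2),\quad \mathbb E\tanh^4X=O(\tau^2),\quad \mathrm{KL}(\pi|\gamma_{b^2q})=O(\tau^4),\quad \Sigma=O(\tau^6).$$

*Proof.* (a) In the planted law, $\sigma$ is uniform and $J-b\sigma\sigma^T/N$ is an independent GOE matrix. The relative entropy per spin of $(\sigma(t_n),J)$ with respect to this law tends to $\log2+b^2/4-F$. By the Gaussian transport inequality [20], the law in Proposition 3(iii) is within Wasserstein distance $O(\sqrt\delta)$ of $N(b,1)$.

If the claim failed, we could let $\delta\to0$ with limits $b\le1$ and $q\ge q_0$. Characteristic functions give $A\Rightarrow N(bq,q)$, so $q=\mathbb E\tanh(b^2q+b\sqrt qZ)$. This contradicts the standard inequality $\mathbb E\tanh(x+\sqrt xZ)<x$ for $x>0$.

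(b) By Proposition 3(ii), $q\le\mathbb E[X\tanh X]\le(2b-b\chi)q$.

(c) From $\chi\le1$ we get $\tau\le bq$ and $0\le1-\chi\le2q$. The support of $\nu_m$ gives $\Delta\le2(1-\chi)$. Also $bq(\chi+\Delta)=\mathbb E[X\tanh X]\ge q$, which gives $\Delta\ge-q$.

Let $v=b^2q$ and $f(x)=v^{-1}x\tanh x-\operatorname{sech}^2x$. Then $\pi(f)=\Delta/b$, and
$$\gamma_v(f)=0,\qquad \gamma_v(f^2)=\frac{\gamma_v(\tanh^2)}v+\gamma_v(\operatorname{sech}^4)=2-4v+O(v^2),\qquad \gamma_v(f^3)=8+O(v).$$
Use $\mathrm{KL}(\pi|\gamma_v)\ge\vartheta\pi(f)-\log\gamma_v(e^{\vartheta f})$ with $\vartheta=b\Delta/2$. Since $|f|\le1+x^2/v$, the cumulant expansion has remainder $O(\vartheta^4)$ uniformly in $v$. As $b^2(1-2v)=1-2(1-\chi)+O(q^2)$, we obtain
$$0\le\Sigma\le\Delta^2\Big[-\frac{1-\chi}2+\frac\Delta6+Cq^2\Big]. \tag{3.1}$$

If $\Delta\ne0$, the bracket is nonnegative. With $\Delta\le2(1-\chi)$ this gives $1-\chi=O(q^2)$, and then $\Delta=O(q^2)$. If $\Delta=0$, then $\pi=\gamma_v$, and $q=\gamma_v(\tanh^2)$ again gives $1-\chi=O(q^2)$.

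Since $1-\chi=bq-\tau$, we have $q=\tau+O(\tau^2)$. The bounds on $\Sigma$ and on the relative entropy follow from (3.1). The fourth moment bound follows from $x\tanh x\ge\tanh^2x+\frac13\tanh^4x$. ∎

## 4. The free energy after slow cooling

### 4.1 The Parisi solution

At inverse temperature $b=1+\tau$, let $\Phi$ solve
$$\Phi_s+\tfrac{b^2}2(\Phi_{xx}+\alpha\Phi_x^2)=0,\qquad\Phi(1,x)=\log2\cosh x .$$
For a Brownian motion $B$, define
$$dX_s=b\,dB_s+b^2\alpha(s)M_s\,ds,\quad X_0=0,\qquad M_s=\Phi_x(s,X_s),\quad u_s=b\Phi_{xx}(s,X_s).$$
We use the following known facts.

- $\mathcal P(b)=\Phi(0,0)-\frac{b^2}2\int_0^1s\alpha\,ds$ and $\mathcal P'(b)=b\int_0^1s\alpha\,ds$. For $b\le1$, $\mathcal P=\log2+b^2/4$ [1,21].
- $\Phi$ is even in $x$, $0<\Phi_{xx}\le1$, and its $x$-derivatives of positive order are bounded. Also $dM=u\,dB$ and $du=b^2\Phi_{xxx}\,dB-b\alpha u^2\,ds$ [4, §2].
- The Parisi measure has support $[0,q_*]$. On this interval $\mathbb EM_s^2=s$ and $\mathbb Eu_s^2=1$, and for $s<q_*$ one has $\alpha=\mathbb E\Phi_{xxx}^2/(2\mathbb E\Phi_{xx}^3)$ [4, Theorem 1.1, Lemmas 2.6 and 6.2].
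- The atom at $q_*$ has mass at least $\sqrt2-1$ [4, Theorem 1.2], while the measure tends to $\delta_0$ as $\tau\to0$ [3, Lemma 4]. Hence $q_*\to0$.

For $s\ge q_*$, $\Phi(s,x)=\log2\cosh x+\frac{b^2}2(1-s)$. So the $x$-derivatives of $\Phi$ differ from those of $\log\cosh$ by $O(q_*)$. By evenness,
$$\Phi_{xxx}=-2x+O(q_*|x|+|x|^3).$$
Also $X_s=bB_s+O(s^{3/2})$ in every $L^p$. The condition $\mathbb Eu_{q_*}^2=1$ now reads
$$b^{-2}=1-2q_*+3q_*^2+O(\tau^3),\qquad q_*=\tau+O(\tau^2). \tag{4.1}$$
For $s<q_*$ we have $\frac d{ds}\mathbb Eu_s=-b\alpha$, with $u_0=1$ and $\mathbb Eu_{q_*}=b(1-q_*)$. Therefore
$$\alpha(s)=2s(1+O(\tau)),\qquad \mathbb Eu_s=\chi_{\rm eq}(s)=1-s^2(1+O(\tau)). \tag{4.2}$$
For $s'\le s\le q_*+O(\tau^2)$, the equation for $u$ and the expansion of $\Phi_{xxx}$ give
$$\mathbb Eu_s^2=1+O(\tau^2)1_{s>q_*},\qquad u_s=1+s-B_s^2+O_{L^2}(\tau^2),\qquad \mathbb E(u_s-u_{s'})^2\le Cs(s-s'). \tag{4.3}$$
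The constant term in the middle formula is fixed by the first formula.

### 4.2 An inequality for the energy

**Lemma 6.** In the setting of Lemma 5(c),
$$b\,(e-\mathcal P'(b))\ge-2(\mathcal P(b)-F)-C\tau^5 .$$

*Proof.* Let
$$w(x)=\tfrac32x\tanh x-2\log\cosh x-\tfrac12\tanh^2x=-x^6/30+O(x^8).$$
Proposition 3 and the identity $S(\tanh x)=\log2\cosh x-x\tanh x$ give
$$be-2F_{\rm TAP}=-2\log2+\tfrac{b^2}2q^2-\tfrac{b^2-1}2q+\pi(w). \tag{4.4}$$
The same identity holds for $b\mathcal P'-2\mathcal P$, with $q_*$ and the law $\pi_*$ of $X_{q_*}$. To see this, put $I=\int_0^{q_*}s\alpha\,ds$. Itô's formula gives
$$\mathcal P=\mathbb E\log2\cosh X_{q_*}+\tfrac{b^2}4(1-q_*)^2-b^2I,\qquad \mathbb E[X_{q_*}M_{q_*}]=b^2q_*(1-q_*)+2b^2I .$$
Also $b\mathcal P'=b^2I+\frac{b^2}2(1-q_*^2)$, and it remains to eliminate $I$.

By Girsanov's theorem and (4.2),
$$\mathrm{KL}(\pi_*|\gamma_{b^2q_*})\le\tfrac{b^2}2\int_0^{q_*}\alpha^2s\,ds=O(\tau^4).$$
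Lemma 5 gives the same bound for $\pi$. Since $|w|\le C\min(x^6,x^2)$, for $v\asymp\tau$ and a small constant $c$ we have
$$\log\gamma_v\big(e^{\pm c(w-\gamma_v(w))/\tau}\big)=O(\tau^4).$$
By the entropy inequality, $\pi(w)$ and $\pi_*(w)$ are within $O(\tau^5)$ of their Gaussian values. Hence
$$(be-2F_{\rm TAP})-(b\mathcal P'-2\mathcal P)=\Psi(q)-\Psi(q_*)+O(\tau^5),$$
where $\Psi(s)=\frac{b^2}2s^2-\frac{b^2-1}2s+\gamma_{b^2s}(w)$.

The function $\Psi$ is convex for small $s$. By (4.1),
$$\Psi'(q_*)=b^2\Big(q_*-\frac{1-b^{-2}}2\Big)-\frac32q_*^2+O(\tau^3)=O(\tau^3).$$
As $q-q_*=O(\tau^2)$, we get $\Psi(q)\ge\Psi(q_*)-C\tau^5$. Finally, $F_{\rm TAP}\ge F-C\tau^6$ by Proposition 4 and Lemma 5. ∎

### 4.3 Proof of Theorem 1(a)

Take any $T_n\to\infty$, each with its own sequence of sizes. Put
$$e_n(b)=\lim_Ne(bT_n/\beta),\qquad F_n(b)=\log2+\int_0^be_n .$$
By (2.2), $F_n(b)$ is a lower bound for the limiting free energy at time $bT_n/\beta$.

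Pass to a subsequence on which $F_n$ converges uniformly to a Lipschitz function $F_\infty$. For fixed $L$, the dissipation within time $L$ of $bT_n/\beta$ has integral $O(L/T_n)$ over $b$. So we may also assume that these times are quiet for almost every $b$.

Let $\epsilon=\mathcal P-F_\infty\ge0$. Then $\epsilon(0)=0$, and Fatou's lemma gives $\epsilon'\le\mathcal P'-\liminf e_n$ almost everywhere.

On a compact subinterval of $[0,1)$, Lemma 5(a,b) gives $q=0$ whenever $\epsilon$ is small enough. Then $e=b/2=\mathcal P'$, so $\epsilon'\le0$. Thus $\epsilon=0$ on $[0,1]$.

For $1<b\le1+\tau_0$, as long as $\epsilon$ stays below an absolute constant, Lemmas 5 and 6 give
$$\epsilon'(b)\le2\epsilon(b)+C(b-1)^5 .$$
Gronwall's inequality yields $\epsilon(\beta)\le C\tau^6$. Since $F$ increases after time $T_n$, we have $\limsup\epsilon_{T_n}\le C\tau^6$ along the subsequence. The original sequence was arbitrary, so the claim follows on doubling $C$. ∎

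## 5. Expressions for the staggered auto-correlation

### 5.1 A single-site representation

A *causal model* is a probability space with a $\sigma$-field $\mathcal D_0$ and a linear isometry $V$ of $L^2$, whose range consists of centered jointly Gaussian variables independent of $\mathcal D_0$. Let $\mathcal D_{k+1}$ be generated by $\mathcal D_0$ and $VL^2(\mathcal D_k)$. The variables $Vf$ with $f\perp L^2(\mathcal D_{k-1})$ are jointly independent of $\mathcal D_k$. In this section, norms and inner products are those of $L^2$.

**Proposition 7.** Fix a schedule and $t,t',K$, and let $N\to\infty$. There is a sequence of causal models with variables $m,m'$, each measurable for some $\mathcal D_k$, such that:

- $(m,m')$ has the limiting empirical law of $(m^K(t),m^K(t'))$;
- the spectral measures of $V+V^*$ for $(m,m)$, $(m,m')$ and $(m',m')$ converge weakly to the limits of $\nu^K_{t,t}$, $\nu^K_{t,t'}$ and $\nu^K_{t',t'}$.

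This is proved in Appendix D.

We now prove Theorem 2, writing $b=\beta$. For fixed $T$, every sequence $t_n\to\infty$ is quiet. Lemma 5 and Proposition 4 give $F_{\rm TAP}\ge\mathcal P-C\eta\tau^5$. So for $K$ large, then $n$ large, and then an accurate enough model, both $m$ and $m'$ satisfy
$$\begin{gathered}q:=\|m\|^2=\tau+O(\tau^2),\qquad \mathbb Em^4=O(\tau^2),\\ \hat F:=b\langle m,Vm\rangle+\mathbb ES(m)+\tfrac{b^2}4(1-q)^2\ge\mathcal P-C\eta\tau^5 .\end{gathered} \tag{5.1}$$
Total variation is lower semicontinuous under weak limits, and $g_{\rm eq}(\cdot,\mathcal C)$ is Lipschitz in $\mathcal C$ with values in $L^1(\rho)$. It therefore suffices to prove the two-time bound within such a model.

### 5.2 A sum rule

Write $m=\sum_{k\ge0}d_k$ as a finite sum of martingale differences for $(\mathcal D_k)$, with $d_0=\mathbb E[m|\mathcal D_0]$. Put
$$\delta_k=\|d_k\|^2,\qquad s_k=\sum_{j<k}\delta_j .$$
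Using independent Brownian bridges, construct a Brownian motion with $B_{s_{k+1}}-B_{s_k}=Vd_k$, and continue it independently on $[q,1]$. Let $\mathcal G_s$ be generated by $B_{[0,s]}$ and the $\mathcal D_k$ with $s_k\le s$. Then $B$ is a $\mathcal G$-Brownian motion and $B_q=Vm$.

Drive the processes $X,M,u$ of Section 4.1 with this $B$. Abbreviate $u_k=u_{s_k}$, and define
$$r_0=d_0,\qquad r_{k+1}=d_{k+1}-u_kVd_k .$$

**Lemma 8.** The $r_k$ are orthogonal, and $\sum_k\|r_k\|^2\le C\eta\tau^5$.

*Proof.* Let $m_s=\mathbb E[m|\mathcal G_s]$ for $s\le q$, and $dm_s=b(1-m_s^2)\,dB_s$ for $s\ge q$. Put $Q(s)=\mathbb Em_s^2$ and $Y_s=bB_s+b^2\int_0^s\alpha(r)m_r\,dr$. Itô's formula gives
$$\begin{aligned}
\mathbb E\Phi(1,Y_1)&=\Phi(0,0)+\tfrac{b^2}2\int_0^1\alpha\,\big(Q-\|m_s-\Phi_x(s,Y_s)\|^2\big)\,ds,\\
\mathbb E[m_1Y_1]&=b\langle m,Vm\rangle+b^2\int_q^1(1-Q)\,ds+b^2\int_0^1\alpha Q\,ds,\\
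\mathbb ES(m_1)&=\mathbb ES(m)-\tfrac{b^2}2\int_q^1(1-Q)\,ds .
\end{aligned}$$
Since $\log2\cosh y-my-S(m)=\mathrm{KL}(m|\tanh y)$, subtraction yields
$$\begin{aligned}\mathbb E\,\mathrm{KL}(m_1|\tanh Y_1)&+\tfrac{b^2}2\int_0^1\alpha\|m_s-\Phi_x(s,Y_s)\|^2ds+\tfrac{b^2}2\int_0^q\alpha\,(Q-s)\,ds\\&=\mathcal P-\hat F+\tfrac{b^2}2\int_q^1(1-\alpha)(Q-s)\,ds .\end{aligned} \tag{5.2}$$

The last integrand vanishes outside $[q,q_*]$, an interval of length $O(\tau^2)$. We have $Q(q)=q$, and $Q'(q)=b^2\mathbb E(1-m^2)^2=1+O(\tau^2)$, and $Q''$ is bounded. So the right side of (5.2) is at most $C\eta\tau^5$.

On $[s_k,s_{k+1})$ we have $Q\ge s_{k+1}$, so all three terms on the left are nonnegative. As $\alpha(s)\ge s$, the third term gives
$$\sum_ks_{k+1}\delta_k^2\le C\eta\tau^5 . \tag{5.3}$$
The second term and Gronwall's inequality give $\|Y_1-X_1\|^2\le C\eta\tau^5$. The first term and Pinsker's inequality then give $\|m_1-M_1\|^2\le C\eta\tau^5$. Conditioning on $\mathcal G_q$, the same bound holds for
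$$m-M_q=d_0+\sum_k\Big(d_{k+1}-\int_{s_k}^{s_{k+1}}u_s\,dB_s\Big).$$
These terms, like the $r_k$, are martingale differences for $\mathcal D_k\vee\sigma(B_{[0,s_k]})$. By (4.3), replacing $u_s$ by $u_k$ costs at most $Cs_{k+1}\delta_k^2$ in squared norm. Now use (5.3). ∎

### 5.3 Two configurations

Make the same construction for $m'$, with independent bridges. Put
$$c_k=\langle d_k,d_k'\rangle,\qquad \mathcal C_k=\sum_{j<k}c_j,\qquad \ell_k=s_k^2+s_k'^2-2\mathcal C_k^2\ge0 .$$
The variables $B_{s_k}$ and $B'_{s_k'}$ are jointly Gaussian with covariance $\mathcal C_k$. So (4.3) gives $\frac12\|u_k-u_k'\|^2=\ell_k+O(\tau^3)$, and hence
$$\mathbb E[u_ku_k']=1-\ell_k+O(\tau^3)+O(\tau^2)(1_{s_k>q_*}+1_{s_k'>q_*}).$$
By Cauchy–Schwarz, $\sum|c_k|=O(\tau)$, and the indices selected by the indicators contribute $O(\tau^{3/2})$ to this sum. By independence, $\langle u_kVd_k,u_k'Vd_k'\rangle=\mathbb E[u_ku_k']c_k$. Lemma 8 therefore gives
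$$|c_0|+\sum_k|c_{k+1}-(1-\ell_k)c_k|\le C\sqrt\eta\,\tau^3 .$$
Summing the resulting bounds on $|c_{k+1}|-|c_k|$, we obtain
$$\max_k|c_k|+\sum_k\ell_k|c_k|\le C\sqrt\eta\,\tau^3 . \tag{5.4}$$
Taking $m'=m$ shows also that $\max_k\delta_k\le C\sqrt\eta\,\tau^3$.

Finally, $\ell_k\ge(s_k-s_k')^2+2(\sqrt{s_ks_k'}-|\mathcal C_k|)^2$. So (5.4) and Cauchy–Schwarz give
$$\sum_k|c_k|\,\Big(\big|s_k-|\mathcal C_k|\big|+\big|s_k'-|\mathcal C_k|\big|\Big)\le C\eta^{1/4}\tau^2 . \tag{5.5}$$

### 5.4 The spectral measure

Suppose first that $V^*x=\chi x$ and $V^*x'=\chi'x'$, with $\chi,\chi'\in[0,1)$. Then $x=\sum_j\chi^jV^jw$ with $w\in\ker V^*$, and similarly for $x'$. We have $V^jw=U_j(V+V^*)w$, where $U_j$ are the orthonormal Chebyshev polynomials of $\rho$. The pair $(w,w')$ has spectral measure $\langle w,w'\rangle\rho$. Since $\sum_j\chi^jU_j(\lambda)=(1-\lambda\chi+\chi^2)^{-1}$, the pair $(x,x')$ has spectral measure
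$$\langle x,x'\rangle\,\kappa_{\chi,\chi'}\,\rho . \tag{5.6}$$

We approximate $m$ by a sum of such eigenvectors. Let $\varepsilon=\eta^{1/8}$, and for integers $a\ge0$ put
$$\phi_a(s)=\Big(1-\Big|\frac s{\varepsilon\tau}-a\Big|\Big)_+,\qquad x_a=\sum_k\phi_a(s_k)d_k,\qquad\chi_a=1-(a\varepsilon\tau)^2 .$$
Only $a\le C/\varepsilon$ is needed. We have $m=\sum_ax_a$ and $\|x_a\|^2\le C\varepsilon\tau$.

Extend $V^*$ to the space with bridges by first integrating them out. Then
$$V^*(u_kVd_k)=(\mathbb Eu_k)\,d_k .$$
To check this, pair with $Vf$. The part of $f$ in $L^2(\mathcal D_{k-1})$ contributes zero. For the remaining part, $(Vd_k,Vf)$ is independent of $u_k$.

It follows that
$$V^*x_a=\sum_k\phi_a(s_{k+1})(\mathbb Eu_k)\,d_k+V^*\sum_k\phi_a(s_k)r_k .$$
By Lemma 8, (4.2), (4.3) and the bound on $\max\delta_k$, for $a\ge1$,
$$\|(V^*-\chi_a)x_a\|\le Ca\varepsilon^2\tau^2\sqrt{\varepsilon\tau}+C\varepsilon^{-1}\sqrt\eta\,\tau^{5/2}.$$
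The operator $V^*-\chi_a$ has the right inverse $V(1-\chi_aV)^{-1}$, of norm at most $(a\varepsilon\tau)^{-2}$. Hence there are vectors $\tilde x_a\in\ker(V^*-\chi_a)$, with $\tilde x_0=0$, such that
$$\sum_a\|x_a-\tilde x_a\|\le C\sqrt\tau\Big(\sqrt\varepsilon\log\frac2\varepsilon+\frac{\sqrt\eta}{\varepsilon^3}\Big)\le C\eta^{1/20}\sqrt\tau . \tag{5.7}$$
For any choice of signs, $\|\sum_a\pm x_a\|\le\|m\|$. Together with (5.7), and the same facts for $m'$, this gives
$$\sum_{a,a'}\big|\langle\tilde x_a,\tilde x'_{a'}\rangle-\langle x_a,x'_{a'}\rangle\big|\le C\eta^{1/20}\tau .$$

The spectral measure of a pair has total variation at most the product of the two norms. By (5.6), the spectral measure of $(m,m')$ is therefore within $C\eta^{1/20}\tau$ of
$$\sum_kc_k\,\mathcal K(s_k,s_k')\,\rho,\qquad\text{where}\quad \mathcal K(s,s')=\sum_{a,a'\ge1}\phi_a(s)\phi_{a'}(s')\,\kappa_{\chi_a,\chi_{a'}} .$$
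The map $\mathcal K$ is $C/(\varepsilon\tau)$-Lipschitz into $L^1(\rho)$. By (5.4) and (5.5), the sum over $k$ differs from $\int_0^{\langle m,m'\rangle}\mathcal K(|s|,|s|)\,ds$ by at most $C\eta^{1/4}\tau/\varepsilon$.

Use (4.2) and $1-\lambda\chi+\chi^2=(1-\chi)^2+\chi(2-\lambda)$. For $s\le q_*$ they give
$$\|\mathcal K(s,s)-\kappa_{\chi_{\rm eq}(s)}\|_{L^1(\rho)}\le C\min(1,\varepsilon\tau/s)+C\tau .$$
The remaining range of $s$ has length $O(\tau^2)$. Integration proves the two-time bound.

For the equal-time bound take $t_n'=t_n$, so that $\bar\nu=\nu_m$ and $\mathcal C=q$. The second term in Proposition 3(i) has density $\int_q^1\kappa_{b(1-s)}\,ds$. Since $\chi_{\rm eq}(s)=b(1-s)$ for $s\ge q_*$, this is within $2|q-q_*|=O(\tau^2)$ of $g_{\rm eq}(\cdot,1)-g_{\rm eq}(\cdot,q)$. Theorem 2 is proved. ∎

## 6. Discussion

Glauber dynamics is given no information about the Parisi solution. Yet after slow cooling to $\beta$ near $1$, its time-averaged configuration is close to the terminal value of the Parisi martingale. The increment at overlap $s$ is an approximate eigenvector of $V^*$ with eigenvalue $\chi_{\rm eq}(s)$. Two configurations with overlap $\mathcal C$ approximately share, up to sign, the increments below $|\mathcal C|$. This is the mechanism behind the self-similarity proposed in [6].

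We have not proved exact equality at a fixed $\beta>1$, nor the hypothesis of Theorem 2 for a quench. The proof gives no explicit $T_0(\beta)$. It applies to whichever values of $\mathcal C$ occur, and does not show that the auto-correlation decays to zero. The staggered response is not treated, and the exponent $1/20$ is not optimized.

## Appendix A. Estimates on bounded time intervals

We work on the event $\|J\|_{\rm op}\le3$, whose complement has exponentially small probability and is negligible throughout. Constants may depend on the length of the time interval, but not on $N$.

Let $\partial_jf=\frac12(f|_{\sigma_j=1}-f|_{\sigma_j=-1})$. The generator is $\mathcal L=\sum_j(\theta_j-\sigma_j)\partial_j$, with transition operators $P_{s,t}$.

Call a field $f(\sigma,J)\in\mathbb R^N$ *regular* if $\|f\|$ and $\|(\partial_jf_i)\|_{\rm op}$ are uniformly bounded. Regular fields are Lipschitz in $\sigma$, as one sees from their multilinear extensions. Regularity is preserved by multiplication by $J$. It is also preserved by coordinatewise maps with bounded first and second derivatives, because the Taylor remainder $O((\partial_jf_i)^2)$ has bounded row and column sums.

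**Gradient bound.** For scalar $f$,
$$\sup|\nabla P_{s,t}f|\le e^{C(t-s)}\sup|\nabla f| . \tag{A.1}$$
To prove it, put $y_j=\partial_jP_{s,t}f$ and $A_{ij}=\partial_j\theta_i$. The discrete product rule gives
$$(\partial_s+\mathcal L)|y|^2=2|y|^2-2\sum_{i,j}y_jA_{ij}(y_i-2\sigma_j\partial_iy_j)+2\sum_{i,j}(1-\sigma_i\theta_i)(\partial_iy_j)^2 .$$
We have $\|A\|_{\rm op}\le C$ and $|A_{ij}|\le C(1-\sigma_i\theta_i)|J_{ij}|$. By Cauchy–Schwarz, the right side is at least $-C|y|^2$. The maximum principle gives (A.1).

This has three consequences.

- $P_{s,t}$ preserves regularity.
- By Duhamel's formula, for a fixed regular $f$, the field $P_{s,t}f$ is Lipschitz in the schedule and in $J$ (for the operator norm).
- By the quadratic variation of the Doob martingale, the covariance of $\sigma(t)$ given $(\sigma(s),J)$ has bounded operator norm.

**Score.** Let $W_i$ be the martingale that jumps by $\beta_s(\sigma_i(s)-\theta_i(s))$ whenever spin $i$ is redrawn. For $i\ne j$, the derivative of the log-likelihood of the path in $J_{ij}$ is
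$$\Lambda_{ij}=\int\sigma_j\,dW_i+\int\sigma_i\,dW_j . \tag{A.2}$$

**Self-averaging.** Let $\varphi(J,\sigma(t_1),\dots,\sigma(t_k))$ be bounded and uniformly continuous for $\|\cdot\|_{\rm op}$ and $\|\cdot\|$, uniformly in $N$. Then $\varphi-\mathbb E\varphi\to0$ in probability.

By approximation, we may assume that $\varphi$ is Lipschitz for the operator norm and the normalized Hamming distance. Apply (A.1) backwards through the times $t_l$. The conditional expectation of $\varphi$ then has gradient $O(N^{-1/2})$ in the current configuration, so $\operatorname{Var}(\varphi|J)\le C/N$.

The score in a direction of unit Frobenius norm has variance $O(N)$. By Cauchy–Schwarz, $\mathbb E[\varphi|J]$ is thus $C$-Lipschitz in Frobenius norm. Gaussian concentration finishes the proof.

## Appendix B. Proof of Proposition 3

**Step 1: reversibility in the limit.** For regular $f,g$, let $\mathcal E(f,g)=\mathbb E\sum_j(1-\theta_j^2)\langle\partial_jf,\partial_jg\rangle$. Then
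$$\frac d{dt}\mathbb E\langle f,g\rangle=O(\sqrt{\mathcal I}),\qquad \mathbb E\langle f,\mathcal Lg\rangle=-\mathcal E(f,g)+O(\sqrt{\mathcal I}). \tag{B.1}$$
The first left side equals $\mathbb E\sum_j(\theta_j-p_j)\partial_j\langle f,g\rangle$, and $|\nabla\langle f,g\rangle|^2\le C/N$, so (2.2) applies. For the second, write $f=f^{(j)}+(\sigma_j-\theta_j)\partial_jf$ in the $j$th term, with $f^{(j)}$ independent of $\sigma_j$. Average over $\sigma_j$ and use (2.2) again.

Let $\mathcal H$ be the Hilbert space obtained from regular fields with $(f,g)=\lim\mathbb E\langle f,g\rangle$ at time $t_n$. By (B.1), a bounded time shift does not change this product.

Let $P_s$ be the semigroup at constant inverse temperature $b$. By Appendix A it may replace the true evolution on bounded windows. It is a contraction on $\mathcal H$, by Jensen's inequality. It is also symmetric: differentiate $\mathbb E\langle P_rf,P_{s-r}g\rangle$ in $r$, apply (B.1), and average over a unit interval of base times. Multiplication by $J$ is self-adjoint, has norm at most $2$, and commutes with $P_s$.

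By the spectral theorem, $P_s\sigma$ converges to an invariant vector $m$, and $\Gamma(s)=(\sigma,P_s\sigma)$ decreases to $q=(m,m)$. Expanding squared norms in terms of $\Gamma$ shows that past and future time averages of $\sigma$ also converge to $m$.

Let $\nu_m$ be the spectral measure of $m$, and put $\xi=\sigma-m$ and $h=J\sigma$. We regard $(\sigma,h,m,Jm)$ also as random variables, through their limiting empirical law.

A vector is invariant exactly when its mean square increments along the dynamics vanish. So Lipschitz functions of $(m,Jm)$ are invariant, and
$$\mathbb E[\sigma\mid m,Jm]=m . \tag{B.2}$$

Next put $m_K=K^{-1}\int_0^KP_s\sigma\,ds$. Since $\mathcal Lm_K=(P_K\sigma-\sigma)/K$, (B.1) gives $\mathcal E(m_K,m_K)=O(1/K)$ in the limit, after averaging over base times. Take $\psi=\varphi(h,m_K,Jm_K)$ with $\varphi$ smooth and compactly supported, deleting the negligible diagonal of $J$ from $h$. Then $|\partial_i\psi_i|\le C|\partial_im_K|$, so $\mathcal E(\psi,\sigma)=O(K^{-1/2})$. As $\mathcal L\sigma=\theta-\sigma$, (B.1) yields
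$$\mathbb E[\sigma\mid h,m,Jm]=\tanh(bh). \tag{B.3}$$

**Step 2: integration by parts in $J$.** From time $t_n$, run two conditionally independent copies $\sigma_s,\sigma_s'$ for $0\le s\le L$. Put $\omega=\sigma_L-\sigma_L'$. Let $\psi$ be one of the following:

- a polynomial in $J$ applied to $\sigma_L$;
- $\varphi(\sigma_L,J\sigma_L,\bar m,J\bar m)$, with $\varphi$ smooth and compactly supported, and $\bar m$ an average over $K$ unit-spaced times before $t_n$.

Gaussian integration by parts gives
$$\mathbb E\langle\psi,J\omega\rangle=D_L+N^{-2}\,\mathbb E\,\psi^T(\Lambda^-+\Lambda+\Lambda')\omega+o_N(1),\qquad D_L=N^{-2}\sum_{i\ne j}\mathbb E\Big[\omega_j\frac{\partial\psi_i}{\partial J_{ij}}\Big].$$
Here $\Lambda^-,\Lambda,\Lambda'$ are the scores (A.2) of the common past and of the two copies.

Given the past and $J$, the vector $\omega$ is centered with bounded covariance. Also $\mathbb E\|\Lambda^-\|_F^2\le Ct_nN^2$. So the term with $\Lambda^-$ is $O(\sqrt{t_n/N})$, and it vanishes as $N\to\infty$.

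Up to $o_N(1)$, the term with $\Lambda$ is
$$\mathbb E\int_0^L\langle\omega,\sigma_s\rangle\langle\psi,dW_s\rangle+\mathbb E\int_0^L\langle\psi,\sigma_s\rangle\langle\omega,dW_s\rangle ,$$
and similarly for $\Lambda'$. The integrators have total variation bounded in $L^2$. The overlaps are asymptotically equicontinuous in $s$, and they are self-averaging by Appendix A. (For an overlap between the two copies, first replace one configuration by its conditional mean.) We may therefore replace the overlaps by their expectations.

A martingale of one copy is uncorrelated with functions of the other copy and of the past. Within one copy, (B.1) gives, for regular $f$,
$$\mathbb E\langle f(\sigma_L),dW_s\rangle=\beta_s\,\mathcal E(\sigma,P_{s,L}f)\,ds=\beta_s\,d_s\mathbb E\langle f(\sigma_L),\sigma_s\rangle+O(\sqrt{\mathcal I})\,ds .$$
At fixed $L$, all remaining expressions are continuous in $\psi$ in mean square. So after taking $\lim$, we may let $K\to\infty$ and replace $\bar m$ by $m$ at the final time.

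Put $A(s)=(\psi,P_s\sigma)$. The score terms sum to
$$b\int_0^L[\Gamma(L-s)-\Gamma(L+s)]\,d_sA(L-s)+b\int_0^L[A(L-s)-A(L+s)]\,d_s\Gamma(L-s).$$
After an integration by parts this equals
$$b(1-\Gamma(2L))A(0)+b\int_0^{2L}A(2L-s)\,d\Gamma(s).$$
Since $\Gamma$ is monotone, it tends to $\chi(A(0)-A(\infty))$ as $L\to\infty$. Thus
$$(\psi,J\xi)=D_\infty+\chi(\psi,\xi). \tag{B.4}$$

**Step 3: consequences.** Take $\psi=U_k(J)\sigma$, with $U_{-1}=0$. The identity $\int\frac{U_k(\lambda)-U_k(x)}{\lambda-x}\rho(dx)=U_{k-1}(\lambda)$ gives $D_\infty=(\xi,U_{k-1}(J)\xi)$. The recursion for $U_k$ and (B.4) then give
$$(\xi,U_k(J)\xi)=(1-q)\chi^k .$$
By (B.2) and (B.3), $q=1$ is impossible. Since $|U_k|\le k+1$ on $[-2,2]$, we get $\chi\le1$. These moments prove (i).

For the second type of $\psi$, we have $D_\infty=(1-q)\mathbb E\,\partial_h\varphi$, because $\langle\omega,\bar m\rangle\to0$. Put $a=Jm-\chi m$. By Stein's characterization, (B.4) says that given $(\sigma,m,Jm)$, the field $h$ has law $N(a+\chi\sigma,1-q)$.

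Observing $h$ therefore multiplies the odds of $\sigma=1$ by $e^{2b(h-a)}$. Comparing (B.2) with (B.3) yields the TAP equation
$$m=\tanh X,\qquad X=b(J-\chi)m . \tag{B.5}$$
This proves (ii). It also proves (iii), with $A=\sigma a$. ∎

## Appendix C. Proof of Proposition 4

We take $N$, $n$, $L\to\infty$, then $\varepsilon\to0$, then $\delta\to0$. The symbol $o(1)$ refers to this order.

Let $z=\sigma(t_n)$, $\sigma=\sigma(t_n+L)$ and $\mu=\mathbb E[\sigma|z,J]$. Put
$$X=b(J-\chi)\mu,\qquad R_J(y)=y-b(J-\chi)\tanh y .$$
By (B.5), $\|\mu-\tanh X\|$ and $\|R_J(X)\|$ vanish as $L\to\infty$. Empirical averages of $X$ concentrate, by Appendix A.

Let $A$ be the Jacobian of $R_J$ at $X$. With $Z$ an independent standard Gaussian vector, set
$$Y=X+\varepsilon(A^TA+\delta)^{-1/2}Z .$$
Taylor's formula gives $\mathbb E\|R_J(Y)\|^2\le\varepsilon^2(1+o(1))$. By data processing,
$$H(\sigma|J)\le I(z;Y|J)+H(\sigma|Y,J), \tag{C.1}$$
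where $I$ is mutual information. We bound the two terms in turn.

**Step 1: the number of states.** Let $v=b^2q$ and let $\phi$ be bounded and Lipschitz. Let $p$ be the product density with factors proportional to $e^\phi\gamma_v$, and let $\varphi_\varepsilon$ be the density of $\varepsilon Z$. With $J'$ an independent GOE matrix,
$$p(y)\,\varphi_\varepsilon(R_J(y))\big/\mathbb E_{J'}\varphi_\varepsilon(R_{J'}(y))$$
is a probability density with respect to $dy$ times the law of $J$. Its expected negative logarithm at $(Y,J)$ bounds the differential entropy of $Y$ given $J$.

The denominator is a centered Gaussian density evaluated at $y+b\chi\tanh y$. Its covariance is
$$(b^2\|\tanh y\|^2+\varepsilon^2)I+b^2\tanh y\,(\tanh y)^T/N .$$
Since $\langle Y,\tanh Y\rangle=bq(\chi+\Delta)+o(1)$, its logarithm per spin at $y=Y$ is
$$-\tfrac12\log(2\pi v)-\frac{\|Y\|^2}{2v}-\frac{\chi^2}2+\frac{\Delta^2}4+o(1).$$
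Subtracting the Gaussian entropy of $Y$ given $(z,J)$, we get
$$\frac{I(z;Y|J)}N\le\frac{\mathbb E\log\det(A^TA+\delta)}{2N}-\frac{\chi^2}2+\frac{\Delta^2}4-\pi(\phi)+\log\gamma_v(e^\phi)+o(1). \tag{C.2}$$

**Step 2: the determinant.** Write $u_i=b\operatorname{sech}^2X_i$ and $D=\operatorname{diag}(u_i^{-1}+\chi)$, and let av denote the average over $i$. Then $A=(D-J)\operatorname{diag}(u)$ and $\operatorname{av}u=\chi+o(1)$. With $\delta'=\delta^{1/4}$,
$$\frac{\log\det(A^TA+\delta)}{2N}\le\operatorname{av}\log u+\frac{\log|\det(D-J+\mathrm i\delta')|}N+\frac12\operatorname{av}\log(1+\sqrt\delta\,u^{-2}).$$
The last term is $o(1)$, because $\|X\|$ is bounded.

By the integrated form of Pastur's equation [22], the middle term is asymptotic to the value of
$$\Xi(a,y)=\operatorname{av}\log|D_i-a+\mathrm i(\delta'+y)|+\tfrac12(a^2-y^2)$$
at its critical point with $y>0$. This remains valid although $D$ depends on $J$. Indeed, for fixed $D$ deviations have probability $e^{-cN^2}$, while the diagonals with $\operatorname{av}\log(1+|D_i|)\le C$ have sup-norm nets of size $e^{O(N)}$.

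The function $\Xi_y/(\delta'+y)$ has negative derivative in $y$, so $\Xi(a,\cdot)$ has a unique nondegenerate maximum on $y\ge0$. Since $\Xi$ is harmonic, this maximum is convex in $a$. The critical value is therefore $\min_a\max_y\Xi$.

Choose $a=\chi-s$, where $s\in[0,1]$ is minimal subject to $\operatorname{av}[u^2/(1+su)^2]\le1$. Jensen's inequality gives
$$\operatorname{av}\log u+\max_y\Xi(a,y)\le\operatorname{av}\log(1+su)+\tfrac12(\chi-s)^2+\tfrac12\delta' .$$
The right side is concave in $s$ up to the chosen point, and its slope at $0$ is $o(1)$. So it is at most $\chi^2/2+o(1)$. Optimizing over $\phi$ in (C.2) gives
$$0\le N^{-1}I(z;Y|J)\le\Sigma+o(1). \tag{C.3}$$

**Step 3: the entropy within a state.** For configurations $\sigma^1,\dots,\sigma^k$, let $\bar\sigma$ be their average and $y^a=\sigma^a-\bar\sigma$. Put
$$G=\frac b2\sum_a\langle y^a,Jy^a\rangle-\frac{b^2}4\sum_{a,a'}\langle y^a,y^{a'}\rangle^2-k\operatorname{av}S(\bar\sigma_i).$$
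Gaussian integration and the entropy bound on binomial coefficients give $\mathbb E\sum e^{NG}\le(k+1)^N$, the sum being over all $k$-tuples.

Draw $k$ copies $(z^a,\sigma^a)$ independently given $(Y,J)$. The Gibbs variational principle yields
$$kH(\sigma|Y,J)/N\le-\mathbb EG+\log(k+1).$$
Each $\mu(z^a)$ is within $o(1)$ of $\tanh Y$. Given $J$ and all the $z^a$, the vectors $\sigma^a-\mu(z^a)$ are independent and centered, with bounded covariance. Hence $\|\bar\sigma-\tanh Y\|^2\le1/k+o(1)$, and
$$\sum_{a,a'}\langle y^a,y^{a'}\rangle^2=(k-1)(1-q)^2+o(1).$$
Divide by $k$ and let $k\to\infty$ last. This gives $be+H(\sigma|Y,J)/N\le F_{\rm TAP}+o(1)$.

The free energy has the same limit at $t_n$ and at $t_n+L$. So (C.1) and (C.3) finish the proof. ∎

## Appendix D. Proof of Proposition 7

Choose a grid $0=t_0<\dots<t_p$ of mesh at most $\delta$ that contains the times entering $m^K(t)$ and $m^K(t')$ and ends at the last of them.

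The limiting Gram matrix of the $\sigma(t_k)$ is deterministic, by Appendix A. It is also positive definite. Indeed, over a grid interval each spin keeps its value with probability bounded below. Since $\|J\sigma\|\le3$, a positive fraction of spins changes on average. So the conditional covariance of $\sigma(t_k)$ has trace at least $cN$, while its operator norm is bounded.

Let $v_k$ be the Euclidean Gram–Schmidt vectors of the $\sigma(t_k)$, and let $\Pi_k$ project orthogonally to $v_0,\dots,v_k$. Put $y_k=\Pi_{k-1}Jv_k$, with $\Pi_{-1}=I$, and $J^\perp=\Pi_pJ\Pi_p$. Then
$$J=\sum_k\big(y_kv_k^T+v_ky_k^T-(v_k^Ty_k)v_kv_k^T\big)+J^\perp . \tag{D.1}$$

Compare the true law with the law in which the fields are frozen at $J\sigma(t_k)$ during $[t_k,t_{k+1})$. Since $\mathbb E\|\sigma(s)-\sigma(t_k)\|^2\le4\delta$ on that interval, the relative entropy is at most $C(N\delta+1)$.

Under the frozen law, condition on the path up to $t_k$ and on $y_0,\dots,y_{k-1}$. Then $y_k$ is centered Gaussian with covariance $(\Pi_{k-1}+v_kv_k^T)/N$. At the end, $J^\perp$ is conditionally a GOE matrix on the remaining subspace.

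Apply the chain rule for relative entropy, and the transport inequality [20] at each step. Under the true law, this gives variables $\tilde y_k$ and $\tilde J^\perp$ with exactly these Gaussian conditional laws, such that
$$\sum_k\mathbb E|y_k-\tilde y_k|^2+\mathbb E\|J^\perp-\tilde J^\perp\|_F^2\le C(\delta+1/N).$$
Substitute them in (D.1) to define $\tilde J$. For large $N$, with probability at least $1/2$, we have $\|J-\tilde J\|_{\rm op}\le C\sqrt\delta$, where $C$ does not depend on the grid.

Along typical realizations in this event, take a limit of the empirical law of $(\sigma_i(t_k),\sqrt N\tilde y_{k,i})_{k\le p}$. Call the limiting variables $(\sigma_k,g_k)$. By the conditional law of large numbers, $g_k$ is standard normal and independent of $(\sigma_0,\dots,\sigma_k,g_0,\dots,g_{k-1})$.

We may therefore realize $\sigma_k$ as a function of $g_0,\dots,g_{k-1}$ and of a seed independent of all the $g_j$. Let $\mathcal D_0$ be generated by the seed. Extend $(g_k)$ to an infinite independent sequence. Extend the Gram–Schmidt variables $\mathsf v_0,\dots,\mathsf v_p$ of the $\sigma_k$ to an orthonormal basis of $L^2$, and define $V\mathsf v_k=g_k$.

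This is a causal model. By induction, $\sigma_k$ is $\mathcal D_k$-measurable. Define $m$ and $m'$ as the appropriate averages of the $\sigma_k$.

The operator $V^*$ preserves the span of $\mathsf v_0,\dots,\mathsf v_p$, where it has matrix $A_{kj}=\mathbb E[g_k\mathsf v_j]$. The block of $\tilde J$ on $v_0,\dots,v_p$ converges to $A+A^T$. The Gram matrix of the vectors $\Pi_p\tilde Jv_k$ converges to $I-AA^T$.

Let $z=\zeta+\zeta^{-1}\ge5$ with $0<\zeta<1$. On these last vectors, the quadratic form of $(z-\tilde J^\perp)^{-1}$ converges to that of $\zeta I$. By the Schur complement formula, the block of $(z-\tilde J)^{-1}$ converges to
$$\big(z-A-A^T-\zeta(I-AA^T)\big)^{-1}=\zeta(1-\zeta A^T)^{-1}(1-\zeta A)^{-1}.$$
This is also the corresponding block of $(z-V-V^*)^{-1}$, because $V^*V=1$ gives
$$z-V-V^*=\zeta^{-1}(1-\zeta V^*)(1-\zeta V).$$
So the Stieltjes transforms of the spectral measures in the proposition differ by $O(\sqrt\delta)$. Letting $\delta\to0$ gives weak convergence. ∎
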